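\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\wh}{\widehat}
\newcommand{\rms}{\mathrm{rms}}

\title{A Short Convergence Proof for Zero-th Order\\ Softmax Attention Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-th order methods can fine-tune a large language model (LLM) from loss values alone. Deng, Li, Mahadevan and Song studied such a method on a regularized sum of softmax regression losses and stated a linear convergence rate for it. We give a short, self-contained proof of that rate. Up to a small finite-difference error, each step multiplies the vector $x_t-x^*$ by a random matrix whose second moment can be computed exactly. The triangle inequality then absorbs the error.

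The argument allows any order of batches and a positive perturbation scale. It also makes the dependence on the norm of the data polynomial instead of exponential. The printed theorem omits three hypotheses that its original proof uses. We state them and show by examples that none can be dropped.
\end{abstract}

\section{Introduction}

An attention layer of an LLM applies the softmax function to each row of a matrix of scores \cite{vsp+17}. Fitting a single row leads to the following problem.

\begin{definition}[Softmax Regression, \cite{dls23}]
For $z\in\R^n$, let $f(z):=\langle \exp(z),{\bf 1}_n\rangle^{-1}\exp(z)$. Softmax regression with data $A\in\R^{n\times d}$ and $b\in\R^n$ asks for a minimizer of $\|f(Ax)-b\|_2^2$ over $x\in\R^d$.
\end{definition}

Backpropagation through a large model needs a great deal of memory. Malladi et al.\ \cite{mgn+23} avoid it with a Gaussian version of Spall's simultaneous perturbation stochastic approximation (SPSA).

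\begin{definition}[$k$-SPSA, \cite{spa92,mgn+23}]\label{def:spsa}
Draw independent vectors $p_1,\dots,p_k\sim\mathcal{N}(0,I_d)$. The $k$-SPSA estimate of $\nabla F(x)$ at scale $\delta>0$ is
\begin{align*}
\wh g:=\frac1k\sum_{i=1}^k\frac{F(x+\delta p_i)-F(x-\delta p_i)}{2\delta}\,p_i .
\end{align*}
For $\delta=0$, the $i$-th quotient is replaced by its limit $p_i^\top\nabla F(x)$.
\end{definition}

\subsection{Our main result}

Deng, Li, Mahadevan and Song \cite{dlms23} run stochastic gradient descent (SGD) with this estimate on the following loss.

\begin{definition}[Softmax Loss, \cite{dlms23}]\label{def:loss}
Given $A_j\in\R^{n\times d}$ and $b_j\in\R^n$ for $j\in[n]$, and $W=\mathrm{diag}(w)$ with $w\in\R^n$, let
\begin{align*}
L_j(x):=\tfrac12\|f(A_jx)-b_j\|_2^2+\tfrac12\|WA_jx\|_2^2,
\qquad L(x):=\sum_{j=1}^nL_j(x).
\end{align*}
The loss of a batch $\B\subseteq[n]$ of size $B$ is $L(x;\B):=\frac1B\sum_{j\in\B}L_j(x)$. (Summing over the batch instead only rescales the step size.)
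\end{definition}

Let $L^*:=\min_xL(x)$, let $\Delta:=L(x_0)-L^*$ be the initial gap, and let $\kappa(A)$ be the largest condition number among the $A_j$. The main theorem of \cite{dlms23} (Theorem~5.6 there) says that the expected gap is at most $\epsilon$ after
\begin{align}\label{eq:target}
O\big(M\cdot(1+d^{1.5}\kappa^2(A)/k)\cdot\mu^{-2}B^{-1}\log(\Delta/\epsilon)\big)
\end{align}
iterations. Here $M=\exp(O(R^2+\log n))$, $R$ bounds every $\|A_j\|$, and $\mu$ is the strong convexity parameter of the $L_j$. As usual for an iteration count, we read the logarithm as being at least $1$. We prove this bound in a sharper form.

\begin{theorem}[Informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Suppose that $\|b_j\|_1\le1$, $\|A_j\|\le R$, $\|WA_j\|\le R$ and $\min_iw_i^2\ge2+\mu/\sigma_{\min}(A_j)^2$ for all $j$. Suppose also that the batch gradients vanish at the minimizer of $L$. Then zero-th order SGD, with a suitable constant step size and a small enough scale $\delta$, has expected gap at most $\epsilon$ after
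\begin{align*}
O\Big(\Big(1+\frac dk\Big)\cdot\frac{R^2}{\mu}\cdot\log\frac{16R^2\Delta}{\mu\epsilon}\Big)
\end{align*}
iterations. In particular, Eq.~\eqref{eq:target} holds with $M=nR^4$.
\end{theorem}

These hypotheses differ from the printed ones, under which the theorem is false. The proof in \cite{dlms23} also uses strong convexity, an upper bound on $w$, and a condition on the batch noise. Section~\ref{sec:hyp} checks that we assume no more than that proof does. Appendix~\ref{sec:examples} gives a counterexample for each omission, and plays no part in the proof of the theorem.

The proof rests on writing one step as
\begin{align*}
x_{t+1}-x^*=(I-\eta PH)(x_t-x^*)-\eta e .
\end{align*}
Here $H$ is an averaged Hessian, $P=\frac1k\sum_ip_ip_i^\top$, and $e$ is an error of order $\delta$. Both $\E[P]$ and $\E[P^2]$ are multiples of the identity, so expanding one square shows that the first term contracts.

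\subsection{Related work}

\paragraph{Softmax Regression.}
Deng, Li and Song \cite{dls23} compute the Hessian of the softmax loss entry by entry and place it between $-4A^\top A$ and $8A^\top A$. They deduce that large weights give strong convexity. Lemma~\ref{lem:hessian} is a version of their result, proved by differentiating along a line. The proof in \cite{dlms23} builds on their Hessian formula and on the framework of \cite{mgn+23}. It uses Lipschitz estimates for pieces of the gradient, stable and effective rank bounds, a descent lemma, a covariance bound and the Polyak--{\L}ojasiewicz inequality. We need none of these steps.

\paragraph{Zero-th Order Optimization.}
Nesterov and Spokoiny \cite{ns17} prove linear convergence for a strongly convex function through Gaussian smoothing, and Akiyama \cite{aki26} obtains rates in terms of the trace norm of the Hessian. The closest general result that we know is by Guillaume and Chhor \cite[Theorem~4.3]{gc26}. They prove linear convergence of $\E\|x_t-x^*\|_2^2$ when the components share a minimizer, using spherical directions and uniformly random batches. Thus a rate of our type is already known. Their analysis goes through a smoothed objective, a bound on its bias, an expected smoothness constant for batches, a second moment bound for the estimator, and Young's inequality. It gives a finer dependence on the batch size, which Eq.~\eqref{eq:target} does not require. In our proof, Lemma~\ref{lem:step} takes the place of that whole chain. It never computes the mean of the finite-difference estimator and never averages over batches.

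\paragraph{Linear Recursions.}
The individual ideas in Lemma~\ref{lem:step} are not new. Writing a gradient step with an averaged Hessian is classical \cite{pol87}. Mean-square contraction toward a common solution underlies the analysis of the randomized Kaczmarz method \cite{sv09} and of SGD under interpolation \cite{mbb18}. Bos and Schmidt-Hieber \cite{bs23} use second moment recursions for Gaussian directional derivatives in linear regression. A difference quotient is treated as a directional derivative plus an error in, for example, \cite{kmr+21,ye26}. Our contribution is to combine these ideas into a short proof.

\section{Preliminary}

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:gauss} computes three Gaussian moments, and Section~\ref{sec:hyp} lists the hypotheses.

\subsection{Notations}\label{sec:notation}

For a matrix $A$, we write $\|A\|$ for the spectral norm and $\sigma_{\min}(A):=\min_{\|v\|_2=1}\|Av\|_2$. The symbol $\preceq$ is the positive semidefinite order. For a random vector $X$, let $\|X\|_{\rms}:=(\E\|X\|_2^2)^{1/2}$. This is an $L^2$ norm, so it obeys the triangle inequality. Throughout, $x^*$ is a minimizer of $L$, and
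\begin{align*}
\ell:=4R^2,\qquad \gamma:=1+\frac{d+1}{k}.
\end{align*}

\subsection{Gaussian Moments}\label{sec:gauss}

\begin{fact}\label{fac:gauss}
Let $p_1,\dots,p_k\sim\mathcal{N}(0,I_d)$ be independent and let $P:=\frac1k\sum_{i=1}^kp_ip_i^\top$. Then
\begin{align*}
\E[P]=I,\qquad \E[P^2]=\gamma I,\qquad \E\|p_i\|_2^6\le(d+2)^3 .
\end{align*}
\end{fact}

\begin{proof}
The first identity is immediate. The matrix $\E[(p_ip_i^\top)^2]=\E[\|p_i\|_2^2\,p_ip_i^\top]$ is diagonal by sign symmetry, and each diagonal entry is $3+(d-1)$. By independence, $k^2\,\E[P^2]=k(d+2)I+k(k-1)I=k^2\gamma I$. Finally, the third moment of a $\chi^2_d$ variable is $d(d+2)(d+4)\le(d+2)^3$.
\end{proof}

\subsection{Hypotheses}\label{sec:hyp}

\begin{assumption}\label{ass:main}
Let $R\ge4$ and $\mu>0$. For all $j\in[n]$, we have $\|b_j\|_1\le1$, $\|A_j\|\le R$, and
\begin{itemize}
\item Part 1. $\min_iw_i^2\ge2+\mu/\sigma_{\min}(A_j)^2$ or, more generally, $\nabla^2L_j\succeq\mu I$ on $\R^d$.
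\item Part 2. $\|WA_j\|\le R$.
\item Part 3. $\nabla L(x^*;\B)=0$ for every batch $\B$ of size $B$.
\end{itemize}
\end{assumption}

Part 3 is automatic when the estimate is formed from the full loss. Each part follows from what the proof in \cite{dlms23} invokes.
\begin{itemize}
\item The general form of Part 1 is what their Lemma~5.1 asserts, and it is where $\mu$ enters Eq.~\eqref{eq:target}. They import it from \cite{dls23}, where it is derived from $w_i^2\ge4+\mu/\sigma_{\min}(A_j)^2$. The printed condition $w_i^2\ge\mu/\sigma_{\min}(A_j)$ does not imply it.
\item Their Lemma~3.1 assumes $w_i^2\le1/\|A_j\|$. This gives $\|WA_j\|\le\sqrt R$, and hence Part 2.
\item Their Lemma~5.2 assumes that the squared gradient norms of the softmax terms sum to at most a multiple of $L(x)-L^*$. Those gradients then vanish at $x^*$, so $0=\langle\nabla L(x^*),x^*\rangle=\sum_j\|WA_jx^*\|_2^2$. Thus every $\nabla L_j(x^*)$ is zero, and Part 3 holds.
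\end{itemize}
We use neither their balancedness condition (Assumption~5.3) nor their restriction $\|x\|_2\le R$.

\section{Analysis for the Softmax Hessian}

The only property of softmax that we need is a two-sided bound on the curvature of the loss.

\begin{lemma}[Hessian Bound]\label{lem:hessian}
Under Assumption~\ref{ass:main}, for all $j\in[n]$ and $x\in\R^d$,
\begin{align*}
\mu I\preceq\nabla^2L_j(x)\preceq\ell I .
\end{align*}
\end{lemma}

\begin{proof}
Let $\phi(z):=\frac12\|f(z)-b_j\|_2^2$, and let primes denote derivatives in a fixed direction $v\in\R^n$. The vector $f=f(z)$ is a probability vector. Put
\begin{align*}
c_i:=v_i-\langle f,v\rangle,\qquad V:=\sum_if_ic_i^2=\sum_if_iv_i^2-\langle f,v\rangle^2\le\|v\|_2^2 .
\end{align*}
The quotient rule gives $f_i'=f_ic_i$, and so $c_i'=-\langle f',v\rangle=-V$. Therefore
\begin{align}\label{eq:second}
f_i''=f_ic_i^2-f_iV,\qquad \phi''=\|f'\|_2^2+\langle f-b_j,f''\rangle .
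\end{align}
Each $f_i''$ is a difference of two numbers in $[0,V]$, and $\|f-b_j\|_1\le2$. The inner product therefore lies in $[-2V,2V]$. Also $\|f'\|_2^2=\sum_if_i^2c_i^2$ lies in $[0,V]$. Hence $-2I\preceq\nabla^2\phi\preceq3I$, and the chain rule gives
\begin{align*}
A_j^\top(W^2-2I)A_j\preceq\nabla^2L_j(x)\preceq A_j^\top(W^2+3I)A_j .
\end{align*}
The weight condition in Part 1 makes the left side at least $\mu I$. By Part 2, the right side is at most $(R^2+3R^2)I=\ell I$.
\end{proof}

\section{Distance Analysis for Gradient Descent}

Section~\ref{sec:step} specifies the algorithm, and Section~\ref{sec:contract} bounds the effect of one step on the distance to $x^*$.

\subsection{Update Rule}\label{sec:step}

\begin{definition}[Zero-th Order SGD]\label{def:step}
At step $t$, choose a batch $\B_t$ of size $B$ by any rule, random or not. Then draw fresh directions $p_1,\dots,p_k$, independent of $(x_t,\B_t)$, and form the estimate $\wh g_t$ of $\nabla L(x_t;\B_t)$ from Definition~\ref{def:spsa}. Set
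\begin{align*}
x_{t+1}:=x_t-\eta\,\wh g_t .
\end{align*}
\end{definition}

\subsection{Distance Decrease}\label{sec:contract}

\begin{lemma}[One Step]\label{lem:step}
Let Assumption~\ref{ass:main} hold, and let $\eta=1/(\gamma\ell)$ and $\delta\ge0$. Then
\begin{align*}
\|x_{t+1}-x^*\|_{\rms}\le(1-\eta\mu/2)\,\|x_t-x^*\|_{\rms}+\eta\ell\delta(d+2)^{3/2}.
\end{align*}
\end{lemma}

\begin{proof}
Write $F:=L(\cdot\,;\B_t)$, $u:=x_t-x^*$ and $H:=\int_0^1\nabla^2F(x^*+su)\,\mathrm{d}s$. Lemma~\ref{lem:hessian} gives $\mu I\preceq H\preceq\ell I$. Part 3 of the assumption gives $\nabla F(x_t)=Hu$.

By the mean value theorem, the $i$-th quotient in $\wh g_t$ equals $p_i^\top\nabla F(x_t+\theta_ip_i)$ for some $|\theta_i|\le\delta$. Since $\nabla F$ is $\ell$-Lipschitz, this differs from $p_i^\top Hu$ by at most $\ell\delta\|p_i\|_2^2$. With $P$ as in Fact~\ref{fac:gauss} and $e:=\wh g_t-PHu$, we get
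\begin{align}\label{eq:recursion}
x_{t+1}-x^*=(I-\eta PH)u-\eta e,\qquad \|e\|_2\le\frac{\ell\delta}{k}\sum_{i=1}^k\|p_i\|_2^3 .
\end{align}
In particular $\|e\|_{\rms}\le\ell\delta(d+2)^{3/2}$, by Fact~\ref{fac:gauss}.

Conditioning on $x_t$ and $\B_t$ fixes $u$ and $H$, and then
\begin{align*}
\E\big[\|(I-\eta PH)u\|_2^2\mid x_t,\B_t\big]
=&~\|u\|_2^2-2\eta\,u^\top Hu+\eta^2\gamma\,u^\top H^2u\\
\le&~\|u\|_2^2-\eta\,u^\top Hu\\
\le&~(1-\eta\mu/2)^2\,\|u\|_2^2,
\end{align*}
where the first step is Fact~\ref{fac:gauss}, the second step uses $H^2\preceq\ell H$ and $\eta\gamma\ell=1$, and the last step uses $H\succeq\mu I$ and $1-\eta\mu\le(1-\eta\mu/2)^2$. Take expectations and square roots, noting that $\eta\mu\le1$. The triangle inequality for $\|\cdot\|_{\rms}$ in Eq.~\eqref{eq:recursion} now gives the claim.
\end{proof}

\begin{remark}
The second step needs only $0\preceq H\preceq\ell I$. If the batches are uniform and independent of the past, one can average $H$ over the batch before the last step. The same proof then works when each $L_j$ is convex and $\ell$-smooth and only the mean $L/n$ is $\mu$-strongly convex, as in \cite{gc26}.
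\end{remark}

\section{Convergence Analysis}

It remains to iterate Lemma~\ref{lem:step} and pass from distance to loss.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Suppose that
\begin{itemize}
\item $L$ is the loss of Definition~\ref{def:loss}, $k\ge1$, $1\le B\le n$, and Assumption~\ref{ass:main} holds;
\item $x_0\in\R^d$, $\Delta=L(x_0)-L^*$ and $0<\epsilon<\Delta$;
\item the iterates follow Definition~\ref{def:step} with $\eta=1/(\gamma\ell)$ and $\delta^2\le\mu^2\epsilon/(8n\ell^3(d+2)^3)$.
\end{itemize}
Then $\E[L(x_t)]\le L^*+\epsilon$ for every
\begin{align*}
t\ge T:=\Big\lceil\frac{\gamma\ell}{\mu}\log\frac{4\ell\Delta}{\mu\epsilon}\Big\rceil .
\end{align*}
Moreover, with $M:=nR^4\le\exp(R^2+\log n)$ and $\Lambda:=\max\{1,\log(\Delta/\epsilon)\}$,
\begin{align*}
T\le128\,M\cdot(1+d^{1.5}\kappa^2(A)/k)\cdot\mu^{-2}B^{-1}\Lambda .
\end{align*}
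\end{theorem}

\begin{proof}
Iterating Lemma~\ref{lem:step} and summing the geometric series gives
\begin{align*}
\|x_t-x^*\|_{\rms}\le\exp(-\eta\mu t/2)\,\|x_0-x^*\|_2+2\ell\delta(d+2)^{3/2}/\mu .
\end{align*}
By Lemma~\ref{lem:hessian} and Taylor's theorem at $x^*$,
\begin{align*}
\frac{n\mu}{2}\|x-x^*\|_2^2\le L(x)-L^*\le\frac{n\ell}{2}\|x-x^*\|_2^2 .
\end{align*}
Using the upper bound at $x_t$ and the lower bound at $x_0$, we obtain
\begin{align*}
\sqrt{\E[L(x_t)]-L^*}\le\sqrt{\frac{\ell\Delta}{\mu}\exp(-\eta\mu t)}+\frac{\delta}{\mu}\sqrt{2n\ell^3(d+2)^3}.
\end{align*}
The choices of $T$ and $\delta$ make each term at most $\sqrt\epsilon/2$. This proves the first claim.

For the second claim, let $K:=\ell/\mu\ge1$. Then
\begin{align*}
T\le&~1+\gamma K(2K+\Lambda)\\
\le&~4\gamma K^2\Lambda\\
\le&~128\,nR^4\cdot(1+d^{1.5}\kappa^2(A)/k)\cdot\mu^{-2}B^{-1}\Lambda,
\end{align*}
where the first step uses $\log(4K)\le2K$, the second step uses $\gamma,K,\Lambda\ge1$, and the last step uses $K=4R^2/\mu$, $\gamma\le2(1+d/k)$, $\kappa(A)\ge1$ and $B\le n$.
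\end{proof}

\appendix

\section{The Three Hypotheses Cannot Be Dropped}\label{sec:examples}

In each example below, $d=1$, $R=4$ and $|x_0|,|x^*|\le R$. The data satisfy the conditions printed in \cite[Theorem~5.6]{dlms23}, namely $\|b_j\|_1\le1$, $\|A_j\|\le R$ and $w_i^2\ge\mu/\sigma_{\min}(A_j)$. Two of the three parts of Assumption~\ref{ass:main} hold, and Eq.~\eqref{eq:target} fails.

\paragraph{Without Part 1.}
Let $n=5$ and $w_i^2=\mu=1/100$. For all $j$, let $A_j=(1,-1,0,0,0)^\top$ and $b_j=(\frac12,\frac12,0,0,0)^\top$. The $L_j$ are all the same even function. Starting from $x_0=0$, every estimate is zero and the iterates never move, whatever $\eta$, $\delta$, $k$ and $B$ are. However, Eq.~\eqref{eq:second} gives
\begin{align*}
L_j''(0)=\frac{2}{25}-\frac{3}{25}+\frac{1}{50}<0,
\end{align*}
so $L(0)>L^*$. The minimizers satisfy $(x^*)^2/100\le L_j(0)=0.15$, and so lie in $[-4,4]$.

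\paragraph{Without Part 2.}
Let $n=k=B=1$, $A_1=b_1=x_0=1$ and $w_1^2=\mu$. Then $L(x)=\mu x^2/2$, and $x_{t+1}=(1-\eta\mu p^2)x_t$ for every $\delta$, where $p\sim\mathcal{N}(0,1)$. For every real $a$ we have $\E[(1-ap^2)^2]=1-2a+3a^2\ge2/3$. Hence every step size needs at least $\log(\Delta/\epsilon)/\log(3/2)$ iterations. Eq.~\eqref{eq:target} promises $O(\mu^{-2}\log(\Delta/\epsilon))$, which is smaller when $\mu$ is large and $\epsilon$ is small.

\paragraph{Without Part 3.}
Let $n=2$, $k=B=\mu=x_0=1$, $w_i^2=3$, $A_1=A_2=b_1=(1,0)^\top$ and $b_2=(0,1)^\top$. Draw the batches uniformly and independently, and take any constant $\eta>0$ and $\delta\in[0,1]$. With $s(x):=1/(1+\exp(-x))$,
\begin{align*}
L_1(x)=(1-s(x))^2+\tfrac32x^2,\qquad L_2(x)=s(x)^2+\tfrac32x^2 .
\end{align*}
The sum $L$ is even and $2$-strongly convex, so $x^*=0$ and $L(x)-L^*\ge x^2$. The estimate at $x$ satisfies $|\wh g-3xp^2|\le p^2$. Its variance is therefore continuous in $(x,\delta)$ and tends to infinity with $|x|$, uniformly in $\delta$. The variance is never zero, because $L_2-L_1=2s-1$ has positive derivative. Hence it is at least an absolute constant $c>0$, and $\E[x_t^2]\ge c\eta^2$ for $t\ge1$.

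Suppose that $\E[L(x_t)]-L^*\le\epsilon\le1/4$. Then $\eta\le\sqrt{\epsilon/c}$, and $m_t:=\E|x_t-1|$ is at least $1/2$. On the other hand, $m_0=0$ and $m_{\tau+1}\le(1+3\eta)m_\tau+4\eta$, so $m_t\le\frac43(\exp(3\eta t)-1)$. It follows that $t=\Omega(1/\eta)=\Omega(\epsilon^{-1/2})$, which rules out a logarithmic iteration count.

\end{document}
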